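# One Diagnostic Locus Makes Asymptotically Optimal Ancestry Inference Fast in the Linkage Model

Claude

*Autonomous unpublished manuscript*

**Principal components lose sight of admixture once all individuals have about the same ancestry proportions. Models of linkage do not, but exact inference in them is expensive. We study local ancestry inference without reference panels in the linkage model. We allow any number of weakly diverged sources, and assume known model parameters and no linkage disequilibrium within sources. The numbers $m$ of individuals and $n$ of markers grow in proportion, and then the chromosome becomes long. We find the least mean squared error that any method can reach. We prove that, for all but countably many levels of divergence, an algorithm running in time $O(nm)$ reaches it, provided that ancestry can be read with small error at one known locus. For two sources there is a phase change. For equal mixing $g$ generations ago on a chromosome of $L$ Morgans, it lies at $F_{ST}=2\sqrt{gL/(nm)}$. If one source contributes a small fraction $\alpha$, the algorithm recovers ancestry better than chance when $nmF_{ST}^2$ is only $O(\alpha\log(1/\alpha))$ times its value at the eigenvalue threshold.**

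## Introduction

When populations mixed long ago, each of their descendants carries about the same share of every source. The structure survives along the chromosomes, which are mosaics of segments of different ancestry. If the sources have not been sampled, how well can this mosaic be recovered? Can it be done quickly?

Patterson, Price and Reich [1] observed that eigenanalysis separates two equal-sized populations when $F_{ST}$ exceeds $1/\sqrt{nm}$, an instance of the BBP phase change [2]. They suspected that no method does much better on unlinked markers. They also noted that on old admixture their method is weaker than programs that model the mosaic, such as STRUCTURE [3]. They asked for a method with the power of such models that is fast on large datasets. Fast and useful methods have followed, for local ancestry [4] and for dating admixture [5], but we know of none proved to match exact Bayesian inference.

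There is a reason to doubt that one exists. In low-rank models with many groups or very unequal groups, there is a "hard phase," in which exact inference succeeds and every known fast algorithm does worse [6,7].

We show that in the linkage model this obstacle is removed by one *anchor*, a locus where ancestry can be read with small error. The ancestries at the anchor reveal the allele frequencies nearby, these reveal the ancestries a little further on, and so forth. In the asymptotic setting below, this process runs the length of an arbitrarily long chromosome and leaves behind it the accuracy of the exact posterior. This holds for any number of sources and any mixing proportions.

The closest idea is *threshold saturation*, discovered for spatially coupled codes [8]. Yedla et al. [9] proved it by shifting a profile in a potential, an idea that we borrow, and Barbier et al. [10] carried it over to rank-one matrices. In those works the coupling is an added construction, and saturation is obtained as its width tends to infinity. Here recombination supplies the coupling, which acts through a hidden Markov chain on a matrix-valued order parameter.

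For labels that evolve along a chain, earlier work on dynamic networks and multi-view matrices gives linear stability thresholds [11], variational formulas and message passing algorithms for finitely many views [12], and sharp spectral thresholds [13]. It does not remove the hard phase. We use two general theorems as tools: Reeves's formula for mutual information [14], and the state evolution theorem of Wang, Zhong and Fan [15].

## Results

### The Linkage Model

Measure genetic distance in units of $1/g$ Morgans, so that the chromosome is $[0,R]$ with $R=gL$. Marker $j$ is at $x_j=jR/n$. There are $K$ sources. The ancestry $Z_i(x)$ of individual $i$ is the unordered pair of sources of its two chromosomes at $x$.

We assume that $Z_1,\dots,Z_m$ are independent copies of a stationary irreducible Markov chain $Z$ with $S$ states. In the basic example, each chromosome independently redraws its source at rate 1 from proportions $(\alpha_1,\dots,\alpha_K)$. This is the linkage model of [3], with the same proportions for everyone.

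Allele frequencies follow the Gaussian drift model [16]. The frequency at marker $j$ in source $k$ is
$$p_j+\sqrt{Fp_j(1-p_j)}\;a_k\cdot v_j ,$$
truncated to $[0,1]$. The $p_j$ are unknown numbers bounded away from 0 and 1. The $v_j$ are unobserved standard normal vectors in $\mathbb R^d$, independent of each other and of the $Z_i$. The fixed vectors $a_k\in\mathbb R^d$ describe how the sources are related, and can encode any covariance of drift.

Given all this, the genotypes $C_{ij}\in\{0,1,2\}$ are independent. Each is the sum of two independent alleles from the sources $Z_i(x_j)$. The data are unphased.

Put $s(\{k,l\})=(a_k+a_l)/\sqrt2$ and $s_i(x)=s(Z_i(x))$. We take $p_j$ to be the frequency in the admixed population, so that $Es=0$, and we write $\Sigma=Ess^T$. The error of an estimate $\hat s$ is
$$\operatorname{err}(\hat s)=\frac1{mR}\sum_i\int_0^R E|s_i(x)-\hat s_i(x)|^2dx .$$
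Ignoring the data gives error $\operatorname{tr}\Sigma$.

We first fix $R$ and let $m\to\infty$ with
$$\frac{n}{mR}\to\gamma,\qquad mF\to b,\qquad 0<\gamma,b<\infty .$$
This is the scaling of the BBP phase change. We then let $R\to\infty$. The chain, the $a_k$, $\gamma$ and $b$ are fixed and known.

An **anchor with error rate $\eta$** is a known position $x_0$, together with a report of $Z_i(x_0)$ for each individual. The reports are drawn independently from a known kernel, which returns each state correctly with probability at least $1-\eta$. For two sources, one SNP that is nearly fixed for different alleles in the sources is an anchor.

### The Best Possible Accuracy

The answer is expressed through a much simpler problem. Matrices are ordered in the positive semidefinite order. For a $d\times d$ matrix $h\ge0$, observe a single genome in white noise:
$$dY=h^{1/2}s(Z(x))\,dx+dW. \tag{1}$$
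Let $\bar\psi(h)$ be the relative entropy of $Y$ with respect to $W$, per unit length. For $q\ge0$ and $0\le h<\gamma bI$, set
$$H(q)=\gamma b\,[I-(I+bq)^{-1}],\qquad U(h)=-\frac\gamma2\Big[\operatorname{tr}\frac h{\gamma b}+\log\det\Big(I-\frac h{\gamma b}\Big)\Big],$$
$$\phi(h)=\bar\psi(h)-U(h),\qquad \phi^*=\max\phi .$$
Among the maximizers choose $h^*$ so that $q^*=H^{-1}(h^*)$ has the largest trace. Put
$$\mathcal E=\operatorname{tr}(\Sigma-q^*).$$

**Theorem 1.** *In the model above, for every $b$:*

1. *Let $D$ be the relative entropy of the genotypes with respect to an unstructured population with frequencies $p_j$. For each $R$, every limit point of $D/(mR)$ lies between $\phi^*-(\log S)/R$ and $\phi^*$.*
2. *Every estimator, even one that is given the $p_j$ and an anchor, satisfies*
$$\liminf_{R\to\infty}\liminf_{m\to\infty}\operatorname{err}\ \ge\ \mathcal E .$$

### A Fast Algorithm

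Let $\hat p_j$ be the sample frequency. Normalize as for eigenanalysis:
$$M_{ij}=\frac{C_{ij}-2\hat p_j}{\sqrt{2\hat p_j(1-\hat p_j)}} .$$

Now allow $h$ in Equation 1 to depend on $x$. Let $T(h)(x)=E\,\hat s(x)\hat s(x)^T$, where $\hat s(x)=E[s(Z(x))\mid Y]$. Define $T_0(h)$ in the same way, conditioning also on the anchor report. Starting from $h^0=0$, put
$$q^t=T_0(h^t),\qquad h^{t+1}=H(q^t)\,1_{[0,R]} . \tag{2}$$
These functions do not depend on the data or on its size.

Cut the chromosome into bins $B$ of length $\Delta$ with midpoints $y_B$. Write $G^t_B=(I+bq^t(y_B))^{-1}$. Start from $u^0=0$ and $\hat v^{-1}=0$, and repeat the following steps for $t=0,1,\dots$

1. For each individual, run the forward–backward algorithm with its anchor report and with emission weight $\exp\{u^t_{iB}\cdot s-\frac\Delta2s^Th^t(y_B)s\}$ at $y_B$. Let $\hat s^t_{iB}$ be the posterior mean of $s$ at $y_B$, centered across individuals. Let $V^t_B$ be the posterior covariance, averaged across individuals.
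2. For each marker $j$, in bin $B$, set
$$\hat v^t_j=G^t_B\Big(\sqrt F\sum_iM_{ij}\hat s^t_{iB}-bV^t_B\hat v_j^{t-1}\Big).$$
3. For each individual and bin, set
$$u^{t+1}_{iB}=\sqrt F\sum_{j\in B}M_{ij}\hat v^t_j-b\gamma\Delta\,G^t_B\hat s^t_{iB}.$$

The output is $\hat s_i(x)=\hat s^t_{iB}$ for $x\in B$. This is approximate message passing (see [7]) with a hidden Markov smoother in step 1. An iteration costs $O(nm)$ operations, as does a step of the power method.

**Theorem 2.** *In the model above, for every $b$ outside a countable set there is $\eta_0>0$ with the following property. Let $\varepsilon>0$, let $R\ge R_0(\varepsilon)$, and suppose there is an anchor with error rate at most $\eta_0$ anywhere on the chromosome. Then for suitable $t$ and $\Delta$, which may depend on $R$ but not on $m$ or $n$, the algorithm satisfies*
$$\limsup_{m\to\infty}\operatorname{err}\ \le\ \mathcal E+\varepsilon .$$

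The tolerance $\eta_0$ depends on neither $R$ nor $\varepsilon$. By Theorem 1 and orthogonality, the mean squared distance between the output and the exact posterior mean tends to zero in this limit.

### The Phase Change for Two Sources

Take the basic example with proportions $(\alpha,1-\alpha)$, $d=1$ and $a_1-a_2=\sqrt2$. Then $F$ is the $F_{ST}$ between the sources. Also $s=N-2\alpha$, where $N$ counts the chromosomes from the first source. Put
$$\sigma^2=2\alpha(1-\alpha),\qquad \beta=\gamma b^2\sigma^4=\lim\frac{\sigma^4F_{ST}^2\,nm}{gL}.$$

**Theorem 3.** *There is a threshold $\beta_c=\beta_c(\alpha,\gamma)$ with the following properties.*

1. *If $\beta<\beta_c$, then $\phi^*=0$ and $\mathcal E=\sigma^2$. In the limit, no method improves on ignoring the data.*
2. *If $\beta>\beta_c$, then $\phi^*>0$. With a sufficiently accurate anchor, the limiting error of the algorithm is strictly less than $\sigma^2$.*
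3. *We have $4\alpha(1-\alpha)\le\beta_c\le1$. As $\alpha\to0$ with $\gamma$ fixed, $\beta_c\le(8+o(1))\,\alpha\log(1/\alpha)$.*

For equal mixing the bounds meet, and the phase change is at
$$F_{ST}=2\sqrt{\frac{gL}{nm}} .$$

### Comparison with Eigenanalysis

Consider eigenanalysis of the markers in a window of length $A$. The covariance among individuals has leading eigenvalue tending to $1+b\sigma^2\mu/A$, where $\mu$ is the top eigenvalue of the kernel $e^{-|x-y|}$ on the window. The BBP criterion requires this to exceed $1+(\gamma A)^{-1/2}$, that is, $\beta\mu^2>A$.

Row sums give $\mu\le2$, and the Hilbert–Schmidt norm gives $\mu^2\le A$. The criterion therefore needs $\beta>R/4$ on the whole chromosome, and $\beta>1$ in any window. The anchored algorithm needs only $\beta>\beta_c$, and $\beta_c$ tends to zero as one source becomes rare.

## Discussion

An anchor carries at most $\log S$ nats per individual, while the evidence in the genotypes, when $\phi^*>0$, grows in proportion to $R$. Its use is to give the computation a place to start. By the Markov property, an accurate anchor tells us at least as much about the ancestry on its right as would an infinite, optimally analyzed chromosome on its left. Lemma 3 shows that the edge of such a region cannot come to rest.

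Our results have limits. The anchor is an extra assumption: the drift model does not produce one, and it would have to come from a strongly selected locus or from outside information. We have not proved that the problem is hard without it. The theorems are asymptotic, and they do not cover linkage disequilibrium within sources or estimation of the model parameters.

### Mathematical Details

We write $\langle h,q\rangle=\operatorname{tr}hq$. Constants $C$ depend only on the fixed parameters of the model. A *profile* is a bounded measurable function $h\ge0$ on the line. For an interval $J$, let $\psi_J(h)$ be the relative entropy of the observation in Equation 1, restricted to $J$, with respect to pure noise.

The map $H$ preserves order. The function $U$ is convex, $2\nabla U=H^{-1}$, and $U\to\infty$ as an eigenvalue approaches $\gamma b$. In particular,
$$H(q)\ \text{ maximizes }\ h\mapsto\tfrac12\langle q,h\rangle-U(h). \tag{3}$$

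We also use a standard identity, a form of the I-MMSE relation [17] that follows from Gaussian integration by parts. If a random signal $\Theta$ depending smoothly on a parameter is observed in unit Gaussian noise, the derivative of its relative entropy with respect to the noise is
$$E\big(E[\Theta\mid\text{data}]\cdot E[\dot\Theta\mid\text{data}]\big). \tag{4}$$
Interpolating linearly, the relative entropies for two signals $\Theta$ and $\Theta'$ differ by at most
$$(\|\Theta\|+\|\Theta'\|)\,\|\Theta-\Theta'\|,\qquad\text{where }\|\Theta\|^2=E|\Theta|^2. \tag{5}$$

**Lemma 1.**

*(a) $T$ preserves order, and $h_t\uparrow h$ implies $T(h_t)\uparrow T(h)$. Also $0\le T(h)\le\Sigma$, and $T(h)$ is Lipschitz in $x$, uniformly in $h$. The same holds for $T_0$.*

*(b) If $h\le h'$, then*
$$\tfrac12\int_J\langle T(h1_J),h'-h\rangle\ \le\ \psi_J(h')-\psi_J(h)\ \le\ \tfrac12\int_J\langle T(h'),h'-h\rangle .$$

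*(c) For adjacent intervals, $0\le\psi_{J\cup J'}-\psi_J-\psi_{J'}\le\log S$.*

**Proof:** By sufficiency, observing with profile $h'$ is equivalent to making independent observations with profiles $h$ and $h'-h$. Jensen's inequality and martingale convergence give the order and limit statements in (a). The Lipschitz bound follows from $E|s(Z(x))-s(Z(y))|\le C|x-y|$.

For (b), turn on the second observation gradually and use Equation 4 and (a).

The difference in (c) is the mutual information between the two pieces of the observation. They are independent given $Z$ at the common endpoint. ∎

By (c), $\bar\psi(h)=\lim\psi_J(h)/|J|$ exists for periodic profiles, and $\psi_J\le|J|\bar\psi$ when $J$ is a period. For constant profiles,
$$|J|\bar\psi(h)-\log S\le\psi_J(h)\le|J|\bar\psi(h). \tag{6}$$
By (b), $\bar\psi$ is Lipschitz in the mean absolute difference of profiles. Letting $J$ grow in (b) and using (a) gives, for $h\le h'$ with a common period,
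$$\bar\psi(h')-\bar\psi(h)\ge\tfrac12\operatorname{avg}\langle T(h),h'-h\rangle . \tag{7}$$

Call a maximizer of $\phi$ *minimal* if no other maximizer lies below it.

**Lemma 2.** *Every maximizer $h$ of $\phi$ satisfies $H(T(h))\le h$. The value $\phi^*$ is convex and nondecreasing in $b$. Wherever it is differentiable, and so for all but countably many $b$, every maximizer is minimal.*

**Proof:** Perturb $h$ in a direction $e\ge0$. Equation 7 and maximality give $\langle T(h),e\rangle\le\langle H^{-1}(h),e\rangle$. So $T(h)\le H^{-1}(h)$, which gives the first claim.

In the variable $r=h/(\gamma b)$, the term $U$ does not involve $b$. By Lemma 1, $\bar\psi(\gamma br)$ is convex and nondecreasing in $b$. The same then holds for $\phi^*$.

Now hold a maximizer $h$ fixed and vary $b$. The function $\phi(h)$ touches $\phi^*$ from below. So at a point of differentiability
$$\frac{d\phi^*}{db}=-\partial_bU(h)=\frac{\gamma}{2b}\operatorname{tr}\,r^2(I-r)^{-1}.$$
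The right side is strictly increasing in $h$ and is the same for all maximizers. Hence no two are comparable. ∎

### The Solved Region Spreads

Fix a minimal maximizer $h^\circ$ and a length $\ell$. Define profiles $w^t$ that equal $h^\circ$ on $(-\infty,0]$ and vanish beyond $\ell$. On $(0,\ell]$, put $w^0=0$ and $w^{t+1}=H(T(w^t))$.

By induction, using Lemmas 1 and 2 and stationarity, $w^t$ is nondecreasing in $t$, nonincreasing in $x$, and at most $h^\circ$. Its limit $w$ satisfies $w=H(T(w))$ on $(0,\ell]$.

**Lemma 3.** *As $\ell\to\infty$, $\ \ell^{-1}\int_0^\ell|w(x)-h^\circ|\,dx\to0$.*

**Proof:** For a window $J\subset(-\infty,\ell]$ of length $A$, put
$$\Phi(J)=\psi_J(w)-\int_JU(w).$$
We show that $\Phi$ cannot decrease as the window slides to the right.

Let $w_\epsilon(x)=w(x-\epsilon)$, so that $w_\epsilon\ge w$. Stationarity and Lemma 1(b) give
$$\Phi(J-\epsilon)-\Phi(J)\le\int_J\Big[\tfrac12\langle T(w_\epsilon),w_\epsilon-w\rangle-U(w_\epsilon)+U(w)\Big].$$
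The integrand vanishes for $x\le0$. For $0<x\le\ell$, Equation 3 with $q=T(w)(x)$ bounds it by
$$\tfrac12\langle T(w_\epsilon)-T(w),\,w_\epsilon-w\rangle\le C\epsilon\operatorname{tr}(w_\epsilon-w),$$
since $T(w_\epsilon)(x)=T(w)(x-\epsilon)$.

The integral of $\operatorname{tr}(w_\epsilon-w)$ over the line is $\epsilon\operatorname{tr}h^\circ$. So $\Phi(J-\epsilon)\le\Phi(J)+C\epsilon^2$. Dividing a shift into many small ones gives $\Phi(J-y)\le\Phi(J)$ for every $y>0$. Far to the left $w=h^\circ$, and therefore Equation 6 gives
$$\Phi(J)\ge A\phi^*-\log S .$$

Take $J=[x,x+A]\subset[0,\ell]$. On this window $w(x+A)\le w\le w(x)$. Since $U$ is Lipschitz below $h^\circ$, Equation 6 now gives
$$\phi^*-\phi(w(x))\le\frac{\log S}A+C\operatorname{tr}\big(w(x)-w(x+A)\big).$$
The last trace has integral at most $A\operatorname{tr}h^\circ$. With $A=\sqrt\ell$, the average of $\phi^*-\phi(w(x))$ over $[0,\ell]$ is thus $O(\ell^{-1/2})$. The lemma follows because $h^\circ$ is the only maximizer in the compact set $\{0\le h\le h^\circ\}$. ∎

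**Lemma 4.** *There is $\eta_0>0$ such that, for every anchor with error rate $\eta\le\eta_0$ and every profile $k$ vanishing to the left of $x_0$,*
$$T_0(k)(x)\ge T\big(k+h^\circ1_{(-\infty,x_0]}\big)(x)\qquad(x\ge x_0).$$

**Proof:** We may assume $\eta>0$. Let $P_z$ be the law of the observation to the left of $x_0$, with profile $h^\circ$, given $Z(x_0)=z$.

Take as reference the product of the law of the observation to the left of $x_0-1$ and pure noise on $[x_0-1,x_0]$. The density of $P_z$ is $\sum_yc_{yz}\rho_yL_{yz}$, where:

- $c_{yz}=P(Z(x_0-1)=y\mid Z(x_0)=z)$ is positive;
- $\rho_y$ is the ratio of posterior to prior probability of $Z(x_0-1)=y$, given the observation on its left, so $\rho_y\le C$ and $\max_y\rho_y\ge1$;
- $L_{yz}$ is the Gaussian likelihood ratio on the unit interval, averaged over paths from $y$ to $z$.

By Jensen's inequality, $L_{yz}$ has finite moments of all positive and negative orders. Hence the $P_z$ are mutually absolutely continuous, and $\int dP_z^2/dP_{z'}<\infty$. In particular they have a common component of some mass $\kappa>0$.

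Condition on the observation to the right of $x_0$, and let $Q$ be the conditional law of $Z(x_0)$. Fix $\omega\in\mathbb R^d$. Let $f(z)$ be the conditional mean of $\omega\cdot s(Z(x))$ given also $Z(x_0)=z$, centered under $Q$. Put $\xi_z=Q_zf(z)$, so that $\sum\xi_z=0$.

By the Markov property, adding the left observation raises the second moment of the posterior mean by
$$\Gamma(\xi)=\int\frac{(\sum\xi_z\,dP_z)^2}{\sum Q_z\,dP_z}.$$
Adding the anchor instead raises it by $\Gamma_0(\xi)$, defined in the same way from the anchor kernel. It is enough to prove $\Gamma\le\Gamma_0$ for all $Q$ and $f$. Put
$$\|\xi\|_*^2=\sum_z\frac{\xi_z^2}{Q_z+\eta}\ \ge\ \frac{|\xi|^2}2 .$$

The anchor kernel raises each coordinate of $Q$ by at most $\eta$, and changes each coordinate of $\xi$ by at most $C\eta|\xi|$. Thus
$$\Gamma_0(\xi)^{1/2}\ge(1-C\sqrt\eta)\|\xi\|_* .$$

The seminorm $\Gamma^{1/2}$ obeys two bounds. The common component and Cauchy–Schwarz give $\Gamma(\zeta)\le(1-\kappa)\sum\zeta_z^2/Q_z$ whenever $\sum\zeta_z=0$. Keeping only the most probable state in the denominator gives $\Gamma(\zeta)\le C|\zeta|^2$.

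Write $\xi=\xi'+\xi''$, where $\xi''$ agrees with $\xi$ on the states with $Q_z<\sqrt\eta$. Elsewhere $\xi''$ is zero, except at the most probable state, where it is chosen to make its sum zero. Then $|\xi''|\le C\eta^{1/4}\|\xi\|_*$. Applying the first bound to $\xi'$ and the second to $\xi''$ gives
$$\Gamma(\xi)^{1/2}\le\big(\sqrt{1-\kappa}+C\eta^{1/4}\big)\|\xi\|_* .$$
So $\Gamma\le\Gamma_0$ when $\eta$ is small. ∎

### The Algorithm Follows the Recursion

We use the following case of [15, Theorem 2.4 and Remarks 2.9–2.10].

*Let $W$ be a symmetric matrix of order $n_0\to\infty$. Suppose its entries on and above the diagonal are independent, centered and $O(n_0^{-1/2})$, with variances $(1+o(1))/n_0$ uniformly. Attach to each row a vector, independent of $W$, whose empirical law converges with all moments to a sub-Gaussian law. Let*
$$z_t=Wf_t-\sum_{r<t}c_{tr}f_r .$$
*Here $f_t$ is computed row by row from the attached vector and $z_1,\dots,z_{t-1}$, by a continuous function of polynomial growth that is Lipschitz in the $z$'s. The coefficient $c_{tr}$ is the row average of $\partial f_t/\partial z_r$, or its limit. Then the empirical law of the rows converges in the quadratic Wasserstein distance. In the limit the $z$'s are centered Gaussian and independent of the attached vector, with covariances $\lim f_r\cdot f_t/n_0$, provided this covariance matrix is nonsingular.*

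Vector iterates are handled one coordinate at a time. For our functions, which have bounded first and second derivatives in the $z$'s, nonsingularity can be dropped. Add a small independent Gaussian vector to each $f_t$. Since $\|W\|$ is bounded, the effect on finitely many iterates vanishes with the size of the perturbation.

**Lemma 5.** *For fixed $R$ and $t$,*
$$\lim_{\Delta\to0}\lim_{m\to\infty}\operatorname{err}(\hat s^t)=\frac1R\int_0^R\operatorname{tr}(\Sigma-q^t(x))\,dx .$$

**Proof:** Fix $\Delta$. First normalize the genotypes with $p_j$ in place of $\hat p_j$. With probability tending to 1 no frequency is truncated, and
$$M_{ij}=\sqrt F\,s_i(x_j)\cdot v_j+W_{ij}.$$
Given the ancestries and the $v_j$, the $W_{ij}$ are independent, centered and bounded, with variances $1+o(1)$ uniformly.

In the signal term, round $x_j$ to a finer grid of mesh $\Delta'$. This changes $\sqrt FM$ by $O(\sqrt{\Delta'})$ in Frobenius norm. Its effect on the iterates therefore vanishes as $\Delta'\to0$ with $\Delta$ and $t$ fixed.

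Embed $(W_{ij})$ as the off-diagonal block of a symmetric matrix, filling the rest with independent signs, and rescale. Attach to each individual its report and its ancestries on the fine grid. Attach to each marker its $v_j$ and its grid position.

A product with the signal matrix involves only the attached vectors and finitely many empirical inner products. By induction, these inner products and the means subtracted in step 1 may be replaced by their limits. The terms subtracted in steps 2 and 3 are exactly those that the theorem requires, because
$$F\sum_i\frac{\partial\hat s_{iB}}{\partial u_{iB}}=(b+o(1))V_B,\qquad F\sum_{j\in B}G_B\to b\gamma\Delta\,G_B .$$

Apply the theorem and let $\Delta'\to0$. In the limit, a marker at $x\in B$ and an individual have
$$\hat v^t=G_B^t\Big(b\,E[\hat s^t_Bs(Z(x))^T]\,v+\mathcal N\big(0,\,b\,E[\hat s^t_B\hat s_B^{t\,T}]\big)\Big),$$
$$u^{t+1}_B=\int_Bh'(x)s(Z(x))\,dx+\mathcal N\Big(0,\int_Bh''\Big), \tag{8}$$
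where $h'=b\gamma E[\hat v^tv^T]$ and $h''=b\gamma E[\hat v^t\hat v^{t\,T}]$. The noises in Equation 8 are independent across bins, since different bins use different markers.

Using $\hat p_j$ multiplies the columns by factors $1+o(1)$, uniformly, and centers them. Centering has no effect in step 2, since $\hat s$ is centered. In step 3 it subtracts a mean that tends to zero, by Equation 8 and $Es=0$. So the same limits hold.

Finally let $\Delta\to0$. We claim that $E[\hat s^t_Bs(Z(x))^T]$ and $E[\hat s_B^t\hat s_B^{t\,T}]$ tend to $q^t(x)$ uniformly. This is clear for $t=0$. If it holds for $t$, then $h'$ and $h''$ tend uniformly to $H(q^t)=h^{t+1}$.

Realize the noises in Equation 8 as integrals against one Brownian motion. The total log emission weight of a trial path, drawn independently from the chain, then converges in probability to its log likelihood in Equation 1 with profile $h^{t+1}$. Its exponential moments are uniformly bounded. So the numerators and denominators of the posterior means converge in $L^1$, uniformly in $x$. The posterior means are bounded, and the claim follows for $t+1$. Expanding the squared error finishes the proof. ∎

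**Proof of Theorem 2:** Let $h^\circ$ be a minimal maximizer, and take $\ell=R-x_0$. By Lemma 4 and induction, for $x_0<x\le R$,
$$h^t(x)\ge w^t(x-x_0),\qquad q^t(x)\ge T(w^t)(x-x_0).$$
Hence $\lim_tq^t(x)\ge H^{-1}(w(x-x_0))$.

The reversed chain has the same function $\phi$, so the same argument applies to the left of $x_0$, after decreasing $\eta_0$ if necessary. By Lemma 3,
$$\lim_t\frac1R\int_0^R\operatorname{tr}q^t\ \ge\ \operatorname{tr}H^{-1}(h^\circ)-o(1) \tag{9}$$
as $R\to\infty$, uniformly over anchors. Outside a countable set of $b$, Lemma 2 lets us take $h^\circ=h^*$. Choose $t$ large and then $\Delta$ small in Lemma 5. ∎

### No Method Does Better

For $\delta\ge0$ put $\phi^*_\delta=\max_h[\bar\psi(h+\delta I)-U(h)]$, which is continuous in $\delta$.

With several sources, it is conceivable that the posterior does best by resolving different sources in different places. The next lemma rules this out. It is in the spirit of the principle that stable states of order-preserving systems inherit their symmetries [18].

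**Lemma 6.** *Let $\delta>0$, let $J$ be an interval made of bins of length $\Delta$, and let $h$ be constant on each bin, with $0\le h<\gamma bI$. Then*
$$\psi_J(h+\delta I)-\int_JU(h)\le|J|\,\phi^*_{\delta+C\Delta}.$$

**Proof:** We may suppose that $h$ maximizes the left side. Let $q_B$ be the average of $T((h+\delta I)1_J)$ over bin $B$, and put $e=q_B-H^{-1}(h_B)$.

By Equation 4, the first-order conditions are $e\le0$ and $eh_B=0$. The second implies $eH^{-1}(h_B)=0$. So $\operatorname{tr}e^2=\langle e,q_B\rangle\le0$, and therefore $h_B=H(q_B)$.

Extend $h$ periodically and put $f_0=h+\delta I$. By Lemma 1(a), with $\epsilon=C\Delta$,
$$h(x+y)\le H(T(f_0)(x))+\epsilon I\qquad(|y|\le\Delta).$$
Put $k_0=h$, and define
$$k_{t+1}=H(T(f_t)),\qquad f_{t+1}=k_{t+1}+(\delta+\epsilon)I .$$
Then $f_1\ge f_0(\cdot+y)$ for $|y|\le\Delta$. By induction, $f_{t+1}\ge f_t(\cdot+y)$. So $f_t$ increases to a limit that dominates its own small shifts in both directions. The limit is therefore constant.

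Equations 7 and 3 give
$$\bar\psi(f_{t+1})-\bar\psi(f_t)\ge\tfrac12\operatorname{avg}\langle T(f_t),k_{t+1}-k_t\rangle\ge\operatorname{avg}\,[U(k_{t+1})-U(k_t)].$$
Thus $\bar\psi(f_t)-\operatorname{avg}U(k_t)$ is nondecreasing. Its limit is at most $\phi^*_{\delta+\epsilon}$. Its first term is at least the left side of the lemma divided by $|J|$. ∎

Now supplement the genotypes with an observation of each individual as in Equation 1, with profile $\delta I$ on $[0,R]$. Let $D_\delta$ be the relative entropy of all these data with respect to unstructured genotypes and pure noise.

**Lemma 7.** *For $\delta\ge0$, $\limsup D_\delta/m\le R\phi^*_\delta$. Also $\liminf D_0/m\ge R\phi^*-\log S$.*

We use [14, Corollary 1], restated for relative entropy (see also [19]).

*Let $X_1,\dots,X_{n_0}$ be independent copies of a vector $X$ with finite fourth moments. Let $A_l$ be finitely many matrices, and let $k_0\ge0$. Observe all $n_0^{-1/2}X_i^TA_lX_{i'}$ and all $k_0^{1/2}X_i$ in independent unit Gaussian noise. The relative entropy with respect to the noise, divided by $n_0$, tends to*
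$$\max_{0\le Q\le EXX^T}\ \inf_{k\ge0}\Big[\psi_X(k_0+k)-\tfrac12\langle k,Q\rangle+\tfrac12\sum_l\operatorname{tr}A_l^TQA_lQ\Big]. \tag{10}$$
*Here $\psi_X(k)$ is the relative entropy for the single signal $k^{1/2}X$. It is convex in $k$.*

**Proof of Lemma 7:** We first replace the genotypes by Gaussian observations, one at a time, by Lindeberg's method. Let $\epsilon_1,\epsilon_2$ be the deviations from $p_j$ of the two frequencies that generate $C_{ij}$. Put $\theta=(\epsilon_1+\epsilon_2)/\sqrt{2p_j(1-p_j)}$, which is bounded. The likelihood ratio of the genotype is
$$1+\theta\,\frac{C_{ij}-2p_j}{\sqrt{2p_j(1-p_j)}}+O(|\epsilon_1\epsilon_2|).$$
Let $\bar\theta$ be the mean of $\theta$ given all the other observations. By the chain rule and Taylor expansion, this genotype contributes $\frac12E\bar\theta^2+O(F^{3/2})$ to the relative entropy.

An observation $\theta+\mathcal N(0,1)$ contributes the same amount, up to the same error. Indeed, its excess over $\frac12\bar\theta^2$ is bounded by the conditional chi-squared divergence from $\mathcal N(\bar\theta,1)$, whose mean is $O(E\theta^4)$. The total change is $O(nmF^{3/2})=o(m)$. By Equation 5, we may also ignore truncation and take $\theta=\sqrt{b/m}\,s_i(x_j)\cdot v_j$.

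Choose $\Delta=1/(\gamma\nu)$ with $\nu$ an integer. Discard the last incomplete bin, and replace $s_i(x)$ on each bin by $s_i(y_B)$. By Equation 5, this changes $D_\delta/m$ by an amount that vanishes with $\Delta$. The same is true of $\psi_J(h+\delta I)$, uniformly over $h\le\gamma bI$.

Up to $o(m)$ rows and columns, there are now $\nu n_0$ individuals and $n_0$ markers per bin. Let each $X_i$ list the vectors $s(y_B)$ of $\nu$ individuals and the vector $v$ of one marker from each bin. The data then have the form required for Equation 10. Its last term is
$$\frac b{2\nu}\sum_{e=1}^{\nu}\sum_B\langle q_{eB},r_B\rangle ,$$
where $q_{eB}$ and $r_B$ are the diagonal blocks of $Q$ for individuals and for markers.

Given $Q$, choose $k$ block diagonal. On the blocks for individuals take $(b/\nu)r_B$, which cancels the last term. This block equals $\Delta h_B$, where $h_B=\gamma br_B$. Each marker block contributes
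$$\inf_{k\ge0}\tfrac12\big[\operatorname{tr}k-\log\det(I+k)-\langle k,r_B\rangle\big]=-U(h_B)/\gamma .$$
After division by $\nu$, Equation 10 is therefore at most the maximum over step profiles of
$$\psi_J(h+\delta I)-\int_JU(h),$$
computed for the rounded ancestries.

Conversely, given a step profile $h$, form this same $k$ and take $Q=2\nabla\psi_X(k_0+k)$. Its marker blocks are $h_B/(\gamma b)$. By convexity, $k$ attains the infimum. So Equation 10, divided by $\nu$, equals that maximum.

Now let $\Delta\to0$. Lemma 6 gives the upper bound for $\delta>0$, and monotonicity extends it to $\delta=0$. The constant profile $h^*$ and Equation 6 give the lower bound. ∎

**Proof of Theorem 1:** Part 1 is Lemma 7 with $\delta=0$.

For part 2, let $\hat s$ be the posterior mean given the genotypes and the anchor reports. It is the best estimator. Conditioning on the reports increases each of $D_0$ and $D_\delta$ by a mutual information, which lies in $[0,m\log S]$.

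The relative entropy of any law with respect to unit Gaussian noise is at least half the squared norm of its mean. Apply this to the supplementary observations, given the genotypes and reports. The chain rule gives
$$\frac\delta2\sum_i\int_0^RE|\hat s_i(x)|^2dx\le D_\delta-D_0+m\log S .$$
By Lemma 7,
$$\liminf_m\operatorname{err}(\hat s)\ge\operatorname{tr}\Sigma-\frac2\delta(\phi^*_\delta-\phi^*)-\frac{4\log S}{\delta R}.$$

Let $h_\delta$ attain $\phi^*_\delta$. As $\delta\to0$, it stays in a compact subset of the domain of $U$, and its limit points maximize $\phi$. Since $\phi^*\ge\phi(h_\delta+\delta I)$,
$$\phi^*_\delta-\phi^*\le U(h_\delta+\delta I)-U(h_\delta)\le\frac\delta2\operatorname{tr}H^{-1}(h_\delta+\delta I).$$
Let $R\to\infty$ and then $\delta\to0$, and use the choice of $q^*$. ∎

### The Threshold for Two Sources

**Proof of Theorem 3:** Define $\beta_c=\inf\{\beta:\phi^*>0\}$.

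For fixed $h>0$, $U(h)$ is strictly decreasing in $b$. So below $\beta_c$ the only maximizer is 0, since any other would make $\phi^*$ positive at a slightly larger $b$. Part 1 follows from Theorem 1. Above $\beta_c$ the smallest maximizer is positive, and part 2 follows from Equation 9 and Lemma 5.

For part 3, put $r=h/(\gamma b)$ and note that
$$\frac{\sigma^4h^2}{4\beta}\le U(h)=\frac{\sigma^4h^2}{4\beta}(1+O(r))\qquad(r\to0), \tag{11}$$
where the inequality holds for all $h$. The covariance function of $s(Z(x))$ is $\sigma^2e^{-|x|}$.

*The bound $\beta_c\le1$.* The statistic $\int e^{-|x|}dY$ has covariance $\sqrt h\,\sigma^2$ with $s(Z(0))$, and variance $1+O(h)$. So $T(h)\ge\sigma^4h-O(h^2)$. Equation 7 gives $\bar\psi(h)\ge\sigma^4h^2/4-O(h^3)$. By Equation 11, $\phi^*>0$ when $\beta>1$.

*The bound $\beta_c\ge4\alpha(1-\alpha)$.* Let $\hat s(x)$ and $V(x)$ be the mean and variance of $s(Z(x))$ given the observation on $[0,x]$.

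A law $(\pi_0,\pi_1,\pi_2)$ for $N$ is that of a sum of two independent Bernoulli variables exactly when $\pi_1^2\ge4\pi_0\pi_2$. This property is preserved by the independent evolution of the two chromosomes. It is also preserved by multiplication by a Gaussian likelihood, which is log-concave in $N$. It therefore holds for the filter on a grid, and in the continuous limit. Hence $V\le\frac12$, and $EV^2\le\frac12EV\le\sigma^2/2$.

The filtering equation is $d\hat s=-\hat s\,dx+\sqrt h\,V\,d\tilde W$, with $\tilde W$ a Brownian motion. Thus
$$\frac d{dx}E\hat s^2\le-2E\hat s^2+\frac{h\sigma^2}2,$$
and so $E\hat s^2\le h\sigma^2/4$. By Girsanov's theorem, $\psi_{[0,R]}(h)=\frac h2\int_0^RE\hat s^2$. Hence $\bar\psi(h)\le\sigma^2h^2/8$. By Equation 11, $\phi^*=0$ when $\beta\le2\sigma^2$.

*Small $\alpha$.* We have $\bar\psi(h)=h\sigma^2/2-\iota$, where $\iota$ is the mutual information between $Z$ and $Y$ per unit length. Put $\lambda=\log(1/\alpha)$ and $h=4\lambda$.

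Record the sources of both chromosomes on a grid of mesh $1/h$. The binary entropy of $p$ is at most $p\log(e/p)$, so this record has entropy at most $2\alpha(\lambda+2\log(eh))$ per unit length. Given the record, the mean conditional variance of $s$ is at most $2\sigma^2/h$. The remaining information is therefore at most $\sigma^2$ per unit length. So $\iota\le(1+o(1))\sigma^2\lambda$, and
$$\bar\psi(h)\ge(1-o(1))\,\sigma^2\lambda .$$

Take $\beta=4(1+\varepsilon)\sigma^2\lambda$. Then $r=h\sigma^2/\sqrt{\gamma\beta}\to0$, and Equation 11 gives $U(h)\sim\sigma^2\lambda/(1+\varepsilon)$. So $\phi^*>0$ for small $\alpha$. Since $\sigma^2\sim2\alpha$, this completes the proof. ∎

### Some Open Questions

Three questions remain:

1. Is an anchor necessary for fast inference when $\beta_c<\beta<1$?
2. Can a region of low recombination, analyzed by principal components, take its place?
3. How uneven can marker density be before the solved region stops spreading?
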